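# Divide and conquer in multi-agent influence diagrams with continuous chance variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koller and Milch showed that a finite multi-agent influence diagram (MAID) with perfect recall can be solved one component of its relevance graph at a time. We extend this theorem to continuous chance variables, assuming finite action sets, bounded utilities and conditional densities. Every completed run of their algorithm yields a Nash equilibrium, with no assumption on recall. However, a run can get stuck, because such a game may have no equilibrium. Our main result is that, under sufficient recall, *local coins* repair this failure. These are payoff-irrelevant random variables, one for each set of continuous variables, seen by the decisions that observe the whole set. The coins leave the relevance graph unchanged and let the algorithm finish with an exact equilibrium. The equilibrium outcomes with coins are exactly the limits of approximate equilibrium outcomes without them. For agents with perfect recall within components, we also give a graphical criterion under which no coins are needed. It is complete for simultaneous-move network games with private signals and interdependent values.

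*JEL classification:* C62; C72; D82

## 1. Introduction

Large games are best solved in pieces. The multi-agent influence diagrams (MAIDs) of Koller and Milch (2003) describe a game by a graph over chance, decision and utility variables, and the graph reveals what the pieces are. From it one derives a *relevance graph*, which records the decision rules that each decision must take into account. Their algorithm solves the strongly connected components of this graph in sequence. Their Theorem 6.2 states that the result is a Nash equilibrium, provided that all variables are finite and all agents have perfect recall. Later work weakened perfect recall to *sufficient recall*, but kept finiteness (Milch and Koller, 2008; Hammond et al., 2023).

Yet prices, costs and measurements are continuous, and they are often seen by some agents and not by others. In this setting, finiteness is more than a convenience. As we will see, three agents with finite action sets can face a game with no equilibrium, merely because two of them observe the same uniform random variable.

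In this paper, we extend the decomposition theorem to *hybrid* MAIDs. These have finite action sets and bounded utilities, and their chance variables may be continuous with conditional densities. We first show that the decomposition itself needs neither finiteness nor recall: whenever the algorithm finds an equilibrium for each component, its output is an equilibrium of the whole game (Theorem 3.1).

We then show how to make sure that the algorithm finishes. For each set of continuous variables we add a random *coin*, which affects no payoff and is shown to the decisions that observe the whole set. Our main result is that, under sufficient recall, the algorithm with coins can always be completed, on the original components, and returns an exact equilibrium (Theorem 4.2). A finite MAID has no coins, so this statement contains the earlier ones. Moreover, for any hybrid MAID, the equilibrium outcomes with coins are precisely the limits of $\varepsilon$-equilibrium outcomes of the original game (Theorem 4.1). Thus the coins supply the missing limits and nothing else.

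Finally, we ask when the coins can be dispensed with. For agents with perfect recall within components, it is enough that every continuous variable shared by two interacting decisions in a component be observed throughout that component (Theorem 5.1). For simultaneous-move network games with private signals and interdependent values, this criterion is complete, whatever the network: if it fails, some game on the same graph has no equilibrium (Theorem 5.2).

Section 2 defines the model and reviews strategic relevance. Section 3 proves that the decomposition is correct. Section 4 introduces local coins and proves the main result, and Section 5 gives the graphical criterion. Section 6 describes related work, and Section 7 discusses what remains open.

## 2. Hybrid MAIDs

### 2.1. Representation

**Example 2.1.** In the Road example of Koller and Milch, plots lie in facing pairs along a road that is built from north to south. Each owner chooses a building after seeing a private signal and the two buildings just north of her. Her utility depends on her signal, her own building, and the buildings to her north, to her south and opposite her. Now let the signals be continuous. Between each two successive pairs of plots, add a continuous water level, which the four adjoining owners observe and care about. The owners' observations then overlap without being nested.

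A MAID graph is a finite directed acyclic graph of chance, decision and utility nodes. Each decision and utility node belongs to an agent, and utility nodes have no children. We write $Pa(V)$ for the parents of $V$ and $Fa(V)=Pa(V)\cup\{V\}$ for its family. The set $An(\cdot)$ consists of the given nodes and their ancestors. A decision *observes* its parents.

**Definition 2.1.** In a *hybrid MAID*, each decision has a finite domain, and each chance variable is either finite or *continuous*, with domain $[0,1]$. Each chance variable has a Borel conditional density given its parents, relative to counting or Lebesgue measure. Each utility node is a bounded Borel function of its parents, and an agent's utility is the sum of her utility nodes.

The unit interval is only a normalization. A variable with a density on $\mathbb R^d$, for instance, can be recoded in this form.

Let $J$ be the set of continuous variables, and let $I_D=J\cap Pa(D)$. Let $\Delta_D$ be the compact convex set of conditional probability tables for $D$ given its finite parents. A *decision rule* for $D$ is a Borel map $\sigma_D:[0,1]^{I_D}\to\Delta_D$. It is *fully mixed* if all table entries are always positive. A *strategy* assigns rules to one agent's decisions, and a *profile* assigns rules to all decisions.

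Write $x$ for the values of the continuous variables and $w$ for those of the finite chance and decision variables. Let $g(x,w)$ be the product of the chance densities. It is integrable, because it has mass one for each choice of actions. Under a profile $\sigma$, a bounded Borel function $\phi$ has expectation

$$E_\sigma[\phi]=\sum_w\int \phi(x,w)\,g(x,w)\prod_D\sigma_D(x_{I_D})[w]\;dx, \tag{1}$$

where $[w]$ selects the table entry that corresponds to $w$.

An agent's *regret* is the supremum of what she can gain by changing her strategy. A profile is an *$\varepsilon$-equilibrium* if all regrets are at most $\varepsilon$, and a *Nash equilibrium* if they are zero. Fixing the rules outside a set $\mathcal C$ of decisions turns those nodes into chance nodes. This gives the *induced MAID* $\mathcal M[\sigma_{-\mathcal C}]$.

We will often use the following observation. Suppose a deviating agent uses extra randomness, independent of everything else in the game. Her payoff is then an average of the payoffs she obtains by fixing its value. Such *idle* randomness therefore cannot help her.

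### 2.2. Strategic relevance

Let $\mathcal U_D$ be the set of utility nodes that descend from $D$ and belong to its owner. A decision $D'$ is *s-reachable* from $D$ if a new parent of $D'$ would be d-connected to $\mathcal U_D$ given $Fa(D)$. The *relevance graph* then has an edge $D'\to D$. We call its maximal strongly connected components simply *components*. We list them as $\mathcal C_1,\dots,\mathcal C_m$, so that no edge leads from a later component to an earlier one.

An undirected description will be convenient. Suppose $\mathcal U_D\ne\emptyset$. Form the moral graph on $An(\mathcal U_D)$, in which two nodes are adjacent if they lie in a common family. Delete $Fa(D)$, and let $R_D$ be the set of nodes that remain connected to $\mathcal U_D$, including $\mathcal U_D$ itself. Put

$$N_D=\{V\in An(\mathcal U_D): Fa(V)\cap R_D\neq\emptyset\}.$$

**Lemma 2.1.** *A decision is s-reachable from $D$ if and only if it lies in $N_D$. Moreover, $R_D\subseteq N_D$, and $Fa(V)\subseteq R_D\cup Fa(D)$ for all $V\in N_D$.*

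**Proof.** Two sets are d-separated by a third exactly when the third separates them in the moral graph on the ancestors of all three (Lauritzen et al., 1990). In that graph, a new parent of $D'$ has neighbors $Fa(D')$ if $D'\in An(\mathcal U_D)$, and is isolated otherwise. This proves the first claim. The others hold because $V\in Fa(V)$ and each family is a clique. □

A MAID has *sufficient recall* if the relevance graph restricted to each agent's decisions is acyclic. An agent has *perfect recall within* $\mathcal C$ if her decisions in $\mathcal C$ can be ordered so that $Fa(D_s)\subseteq Pa(D_t)$ for $s<t$. By Lemma 2.1, the relevance graph is then acyclic on these decisions.

We will use the known result that every finite MAID with sufficient recall has a Nash equilibrium (Hammond et al., 2023; see Fox et al., 2023, Proposition 3).

## 3. Divide and conquer

The following is Algorithm 6.2 of Koller and Milch.

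**Algorithm 3.1.**

1. Let $\sigma^0$ be a fully mixed profile.
2. For $i=1,\dots,m$, choose a Nash equilibrium $\tau$ of $\mathcal M[\sigma^{i-1}_{-\mathcal C_i}]$, and let $\sigma^i=(\sigma^{i-1}_{-\mathcal C_i},\tau)$.
3. Output $\sigma^m$.

The original correctness proof uses recall to treat an agent's decisions in a component one at a time. We treat them together. The key fact is that later components influence a component only through variables that all of its decisions observe.

**Lemma 3.1.** *Let $\mathcal C$ be a component with $\mathcal U_D\neq\emptyset$ for all $D\in\mathcal C$. Define*

$$R=\mathcal C\cup\bigcup_{D\in\mathcal C}R_D,\qquad N=\mathcal C\cup\bigcup_{D\in\mathcal C}N_D,\qquad O=\bigcup_{V\in N}Fa(V)\setminus R.$$

*Then $O\subseteq Pa(D)$ for every $D\in\mathcal C$, and $Fa(V)\cap R=\emptyset$ for every $V\in An(N)\setminus N$.*

**Proof.** Let $X\in O$, say $X\in Fa(V)$ with $V\in N$. If $V\in N_D$ for some $D\in\mathcal C$, then Lemma 2.1 and $X\notin R$ give $X\in Pa(D)$. If $V\in\mathcal C$, then $X\in Pa(V)$. So some $D\in\mathcal C$ observes $X$.

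If $D\to D'$ is a relevance edge within $\mathcal C$, then $D\in N_{D'}$. The same argument, with $V=D$, gives $X\in Pa(D')$. By strong connectivity, every decision in $\mathcal C$ observes $X$.

Now let $V\in An(N)\setminus N$. On a directed path from $V$ to $N$, the node just before the first entry into $N$ lies in $O$. Hence $V$ is a proper ancestor of every $D\in\mathcal C$, and acyclicity gives $Fa(V)\cap\mathcal C=\emptyset$. Also $V\in An(\mathcal U_D)\setminus N_D$, so $Fa(V)\cap R_D=\emptyset$. □

**Theorem 3.1.** *For any hybrid MAID, every completed run of Algorithm 3.1 outputs a Nash equilibrium.*

**Proof.** Fix an agent $a$ and a strategy $\sigma'$ for her. Let $\pi^i$ be the profile that uses $\sigma'$ at her decisions in $\mathcal C_{i+1},\dots,\mathcal C_m$, and uses $\sigma^m$ everywhere else. Then $\pi^0$ is the deviation and $\pi^m=\sigma^m$. It suffices to show that she weakly prefers $\pi^i$ to $\pi^{i-1}$.

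These two profiles differ only on the set $\mathcal E$ of her decisions in $\mathcal C_i$. Only the sum $u$ of her utility nodes that descend from $\mathcal E$ is affected. If some $D\in\mathcal C_i$ has $\mathcal U_D=\emptyset$, then $\mathcal C_i=\{D\}$, and there is nothing to prove.

Otherwise, apply Lemma 3.1 to $\mathcal C_i$. The function $u$ depends only on $R\cup O$, and so do the densities and rules of the nodes in $N$. Those of the nodes in $An(N)\setminus N$ do not involve $R$. Variables outside $An(N)$ integrate to one. Thus, for any profile $\pi$,

$$E_\pi[u]=\int\alpha_\pi(o)\,\beta_\pi(o)\,do, \tag{2}$$

where $o$ ranges over the values of $O$, and finite variables are summed. The factor $\beta_\pi$ is $u$ times the product of the densities and rules in $N$, integrated over $R$. The factor $\alpha_\pi$ is the product of those in $An(N)\setminus N$, integrated over their variables outside $O$. By Fubini's theorem, $\beta_\pi(o)$ converges absolutely for almost every $o$ with $\alpha_\pi(o)>0$.

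The factor $\alpha_\pi$ involves no rule in $\mathcal C_i$. By Lemma 2.1, the factor $\beta_\pi$ involves no rule in a later component. In particular, $\beta_{\pi^i}=\beta_{\sigma^i}$. Let $\gamma=\beta_{\pi^i}-\beta_{\pi^{i-1}}$.

We claim that the set $B=\{o:\alpha_{\sigma^i}(o)>0,\ \gamma(o)<0\}$ is null. Every decision in $\mathcal E$ observes $O$. So, starting from $\sigma^i$, agent $a$ can switch to $\sigma'$ on $\mathcal E$ exactly when $o\in B$. By (2), she gains $-\int_B\alpha_{\sigma^i}\gamma$. This cannot be positive, because step $i$ chose an equilibrium. The claim follows.

The profiles $\sigma^i$ and $\pi^i$ differ only in later components, where $\sigma^i$ is fully mixed. Hence $\alpha_{\pi^i}$ vanishes wherever $\alpha_{\sigma^i}$ does. Since $\alpha_{\pi^i}=\alpha_{\pi^{i-1}}$, we obtain

$$E_{\pi^i}[u]-E_{\pi^{i-1}}[u]=\int\alpha_{\pi^i}\,\gamma\;\ge 0.\qquad\square$$

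## 4. Local coins

It remains to ensure that step 2 can be carried out. The natural approach is to discretize the game and pass to a limit, but the limit need not be a profile.

**Example 4.1.** Two agents observe a uniform variable $Y$, and both play its $n$th binary digit. As $n$ grows, the outcome approaches one in which they take the same random action, independently of $Y$. No pair of decision rules produces this outcome. In effect, the agents have extracted a shared coin from $Y$.

Similarly, agents who observe both $Y$ and $Z$ can coordinate on the fractional part of $nYZ$. In the limit, this coin is hidden from anyone who sees only one of the two variables.

### 4.1. Coins and the relevance graph

**Definition 4.1.** The *coin extension* $\mathcal M^*$ of $\mathcal M$ has one new uniform root $\xi_S$ for each nonempty $S\subseteq J$. The children of $\xi_S$ are the decisions $D$ with $S\subseteq I_D$.

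A uniform variable can be cut into any finite number of independent uniform variables. We will do so freely.

**Lemma 4.1.** *Adding coins, or any finite number of copies of them, does not change the relevance graph.*

**Proof.** Fix $D$ with $\mathcal U_D\neq\emptyset$. If $D$ does not observe $\xi_S$, choose $X_S\in S\setminus I_D$. Every child of $\xi_S$ is a child of $X_S$.

Map each such coin to $X_S$, and map each old node to itself. After the parents of $D$ and $D$ itself are deleted, this map sends the new family of each old node into its old family. It therefore sends paths in the new moral graph to walks in the old one, and the new $R_D$ into the old $R_D$. By Lemma 2.1, no new decision becomes s-reachable. None ceases to be, because the old moral graph is a subgraph of the new one. □

### 4.2. Coins and approximate equilibria

We say that profiles $\sigma^n$ of $\mathcal M$ *converge in outcome* to a profile $\tau$ of $\mathcal M^*$ if $E_{\sigma^n}[\phi]\to E_\tau[\phi]$ for every bounded Borel function $\phi$ of the variables of $\mathcal M$. In particular, the payoffs then converge.

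To study such limits, we use a standard construction (Loeb, 1975; Keisler, 1984). Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$, and let $\Omega$ be the ultrapower of $[0,1]^J$. A point $z\in\Omega$ is represented by a sequence $(z^n)$. A uniformly bounded sequence of Borel functions $f^n$ on $[0,1]^S$ has an *ultralimit* $f(z)=\lim_\omega f^n(z^n_S)$. Let $\mathcal F_S$ be the $\sigma$-algebra generated by these ultralimits. The Loeb measure is a probability measure on $\mathcal F_J$ with three properties:

- **(L1)** The expectation of an ultralimit $f$ is $\lim_\omega\int f^n$.
- **(L2)** Every bounded $\mathcal F_S$-measurable function is almost surely an ultralimit of Borel functions on $[0,1]^S$.
- **(L3)** Fixing the coordinates outside $S$ makes an $\mathcal F_T$-measurable function $\mathcal F_{T\cap S}$-measurable. The expectation of a bounded function can be computed by integrating first over the coordinates in $S$.

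The random vector $x=\lim_\omega z^n$ is uniform on $[0,1]^J$. Define the *limit game* $\mathcal M^\infty$ by letting a rule for $D$ be any $\mathcal F_{I_D}$-measurable map $p_D:\Omega\to\Delta_D$. Expectations are given by (1), with the integral taken over $\Omega$. They depend only on the joint law of $x$ and the $p_D$.

**Lemma 4.2.** *Every profile $p$ of $\mathcal M^\infty$ is almost surely an ultralimit of profiles $\sigma^n$ of $\mathcal M$. For any such sequence, $E_p[\phi]=\lim_\omega E_{\sigma^n}[\phi]$, and each agent's regret under $p$ is the limit along $\omega$ of her regrets under $\sigma^n$.*

**Proof.** For the first claim, apply (L2) to each table entry and project onto $\Delta_D$. The second follows from (L1) when $\phi g$ is continuous. It follows in general because continuous functions are dense in $L^1$ and the rules are bounded.

For the third, the ultralimit of $1/n$-best responses is a deviation in $\mathcal M^\infty$. Conversely, every deviation in $\mathcal M^\infty$ is an ultralimit of deviations in $\mathcal M$. □

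Let $\mathcal F_{<S}$ be generated by the $\mathcal F_T$ with $T\subsetneq S$. The next lemma represents a limit by a Bayesian network whose nodes are sets of variables. It is a version of the representation of Aldous (1981) and Hoover (1979), in the ultraproduct form used by Elek and Szegedy (2012). We include a proof of the form we need.

**Lemma 4.3.**

(a) *The conditional expectation of a bounded $\mathcal F_S$-measurable function given all the $\mathcal F_T$ with $T\not\supseteq S$ equals its conditional expectation given $\mathcal F_{<S}$.*

(b) *For each nonempty $S\subseteq J$, let $f_S$ be $\mathcal F_S$-measurable with values in a standard Borel space. Then there are variables $F_S$ of the same kind, with $f_S$ a Borel function of $F_S$, that form a Bayesian network. The parents of $F_S$ are $F_{<S}=(F_T)_{\emptyset\ne T\subsetneq S}$.*

**Proof.** (a) Let $f$ be bounded and $\mathcal F_S$-measurable, with $E[f\mid\mathcal F_{<S}]=0$. Let $b$ be a product of bounded $\mathcal F_T$-measurable functions with $T\not\supseteq S$. Fixing the coordinates outside $S$ makes $b$ measurable with respect to $\mathcal F_{<S}$. So (L3) gives $E[fb]=0$. Such products generate the conditioning $\sigma$-algebra, which proves the claim.

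(b) Start with $F_S=f_S$, and process the sets in order of decreasing size. When $S$ is reached, consider the conditional law of $F_S$ given $\mathcal F_{<S}$. This random measure is a Borel function of countably many indicators, each of a set in some $\mathcal F_T$ with $\emptyset\neq T\subsetneq S$. Append each indicator to the corresponding $F_T$. The variable $F_S$ is not changed afterwards.

Now list the sets in order of increasing size. No set preceding $S$ contains $S$. By (a), the conditional law of $F_S$ given its predecessors is its conditional law given $\mathcal F_{<S}$. By construction, this is a function of $F_{<S}$. □

The limit game also contains the coins of Example 4.1.

**Lemma 4.4.** *There are $\mathcal F_S$-measurable uniform variables $\eta_S$ such that $\eta_S$ is independent of $\mathcal F_{<S}$, and $(x,\eta)$ has the law of independent uniform variables.*

**Proof.** Let $\eta_S$ be the ultralimit of the fractional part of $n\prod_{j\in S}z_j$, and write $e(t)=\exp(2\pi \mathrm i t)$. Let $k\neq0$ be an integer. For each $j\in S$, let $b_j$ be a function on $[0,1]^S$, bounded by one, that does not depend on $z_j$. Applying the Cauchy–Schwarz inequality once for each coordinate gives the box-norm bound (see Gowers, 2007)

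$$\Big|\int e\Big(kn\prod_{j\in S}z_j\Big)\prod_{j\in S} b_j\,dz\Big|^{2^{|S|}}\le\iint e\Big(kn\prod_{j\in S}(z_j-z_j')\Big)\,dz\,dz'.$$

The product $\prod_j(z_j-z'_j)$ has a density, so the right side tends to zero by the Riemann–Lebesgue lemma. The bound is uniform in the $b_j$. By (L1) and (L2), $E[e(k\eta_S)\mid\mathcal F_{<S}]=0$ for every $k\neq0$. Hence $\eta_S$ is uniform and independent of $\mathcal F_{<S}$.

For $S=\{j\}$, the Riemann–Lebesgue lemma also gives $E[e(k\eta_S)b(x_j)]=0$ for continuous $b$. So $\eta_{\{j\}}$ is independent of $x_j$. Joint independence now follows from Lemma 4.3(a), taking the sets in order of increasing size. □

We can now identify the limits of approximate equilibria. The proof repeatedly uses a standard fact: a conditional distribution on a standard Borel space can be sampled as a Borel function of the conditioning variables and an independent uniform variable (Kallenberg, 2002, Lemma 3.22).

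**Theorem 4.1.** *Let $\mathcal M$ be any hybrid MAID.*

(a) *If $\sigma^n$ is an $\varepsilon_n$-equilibrium of $\mathcal M$ and $\varepsilon_n\to0$, then a subsequence converges in outcome to a Nash equilibrium of $\mathcal M^*$.*

(b) *Every Nash equilibrium of $\mathcal M^*$ is the limit in outcome of such a sequence.*

**Proof.** We have $|E_\sigma[\phi]|\le\|\phi g\|_1$, and $L^1$ is separable. So if all expectations and regrets converge along $\omega$, they converge to the same limits along a subsequence. By Lemma 4.2, it therefore suffices to show that $\mathcal M^\infty$ and $\mathcal M^*$ have the same equilibrium outcomes. Rules with $I_D=\emptyset$ are constant tables in both games and need no conversion.

(a) Let $p$ be an equilibrium of $\mathcal M^\infty$. Apply Lemma 4.3(b), letting $f_S$ consist of the $p_D$ with $I_D=S$, together with $x_j$ if $S=\{j\}$.

We sample the resulting network in $\mathcal M^*$. For a singleton, use $\xi_{\{j\}}$ to sample $F_{\{j\}}$ given $x_j$. For a larger set, use $\xi_S$ to sample $F_S$ given $F_{<S}$. Then $F_S$ is a function of $x_S$ and the $\xi_T$ with $T\subseteq S$. Reading $p_D$ from $F_{I_D}$ thus defines a profile $\tau$ of $\mathcal M^*$ with the same outcome as $p$.

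Consider a deviation from $\tau$. The joint law of $F$ and the coins factors as

$$\prod_S P(F_S\mid F_{<S})\;P(\xi_S\mid F_S,F_{<S}).$$

So we may instead draw $F$ first, on $\Omega$, and then sample each $\xi_S$ from $F_S$, $F_{<S}$ and a new independent variable $\zeta_S$. The deviating rule at $D$ becomes a function of $\zeta$ and the $F_S$ with $S\subseteq I_D$. This is a deviation from $p$ in $\mathcal M^\infty$ with idle randomness $\zeta$, so it is not profitable.

(b) Let $\tau$ be an equilibrium of $\mathcal M^*$. Substituting the $\eta_S$ of Lemma 4.4 for the coins gives a profile $p$ of $\mathcal M^\infty$ with the same outcome. Write $G_{\{j\}}=(x_j,\eta_{\{j\}})$, and $G_S=\eta_S$ for larger $S$.

Let $p'$ be a deviation from $p$. Apply Lemma 4.3(b), letting $f_S$ consist of $G_S$ and the deviating rules $p'_D$ with $I_D=S$. Since $G_S$ is a function of $F_S$ and is independent of $F_{<S}$, the joint law of $G$ and $F$ factors as

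$$\prod_S P(G_S)\;P(F_S\mid G_S,F_{<S}).$$

So we may draw $G$ first, and then sample the $F_S$ in order of increasing size, using new independent variables $\zeta_S$. Each $p'_D$ becomes a function of $\zeta$ and the $G_S$ with $S\subseteq I_D$. This is a deviation from $\tau$ in $\mathcal M^*$ with idle randomness, so it is not profitable. □

### 4.3. Divide and conquer with coins

Approximate equilibria can be obtained by discretization, much as in Myerson and Reny (2020).

**Lemma 4.5.** *If a hybrid MAID $\mathcal M$ has sufficient recall, then it has an $\varepsilon$-equilibrium for every $\varepsilon>0$. Consequently, $\mathcal M^*$ has a Nash equilibrium.*

**Proof.** Average each density and each utility over dyadic cells of side $2^{-n}$ in its continuous arguments. The averaged densities are again conditional densities. The result is a finite MAID on the same graph, together with the positions of the continuous variables within their cells. The finite MAID has an equilibrium $\sigma^n$. The positions are idle randomness, so $\sigma^n$ is an equilibrium of the averaged game.

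By martingale convergence, the averaged functions converge almost everywhere. The product $g_n$ of the averaged densities has the same integral as $g$, so $g_n\to g$ in $L^1$ by Scheffé's lemma. The utilities are uniformly bounded. Hence, by (1), the payoffs of the averaged games converge to those of $\mathcal M$, uniformly over all profiles. The regrets of $\sigma^n$ in $\mathcal M$ therefore tend to zero. The last claim follows from Theorem 4.1(a). □

Coins used by one component may become relevant observations for the next. We therefore reserve a fresh part of each coin for each step.

**Algorithm 4.1.**

1. Cut each coin into $m$ independent uniform *layers*. Let $\sigma^0$ be a fully mixed profile that ignores the coins.
2. For $i=1,\dots,m$, choose a Nash equilibrium $\tau$ of $\mathcal M^*[\sigma^{i-1}_{-\mathcal C_i}]$ that uses only layers $1,\dots,i$. Let $\sigma^i=(\sigma^{i-1}_{-\mathcal C_i},\tau)$.
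3. Output $\sigma^m$.

**Theorem 4.2.** *Let $\mathcal M$ be a hybrid MAID with sufficient recall, and let $\mathcal C_1,\dots,\mathcal C_m$ be its components in topological order. Every step of Algorithm 4.1 can be carried out, whichever equilibria were chosen before. The output is a Nash equilibrium of $\mathcal M^*$, and it is the limit in outcome of $\varepsilon$-equilibria of $\mathcal M$ with $\varepsilon\to0$.*

**Proof.** Consider step $i$. Let $\mathcal N$ be obtained from $\mathcal M$ by adding layers $1,\dots,i-1$ as continuous variables and fixing $\sigma^{i-1}$ outside $\mathcal C_i$. By Lemma 4.1, $\mathcal N$ has sufficient recall. By Lemma 4.5, $\mathcal N^*$ has an equilibrium $\tau$.

A coin of $\mathcal N^*$ is indexed by a nonempty set $S'$ of original continuous variables and earlier layers. Let $S\subseteq J$ be the union of the original variables in $S'$ and the index sets of the layers in $S'$. A decision observes all of $S'$ exactly when it observes all of $S$. We can therefore cut layer $i$ of $\xi_S$ into one piece for each $S'$ that yields $S$, and use these pieces as the coins of $\mathcal N^*$.

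The layers after $i$ are idle randomness in the induced game. Thus $\tau$ is an admissible choice at step $i$.

By Lemma 4.1, the completed run is a run of Algorithm 3.1 on $\mathcal M^*$. Theorem 3.1 shows that its output is an equilibrium, and Theorem 4.1(b) gives the approximating sequence. □

If $J$ is empty, then $\mathcal M^*=\mathcal M$. In that case we recover the theorem of Koller and Milch, along with its extension to sufficient recall.

## 5. When coins are unnecessary

A coin seen by an entire component can be fixed in advance. A coin that no two interacting agents share can be absorbed into their own randomization. The following definition identifies the remaining case.

**Definition 5.1.** Two decisions in a component $\mathcal C$ *meet* if they have different owners and are both ancestors of some node in $\bigcup_{D\in\mathcal C}\mathcal U_D$. A continuous variable is *tangled* in $\mathcal C$ if two decisions in $\mathcal C$ that meet both observe it, but some decision in $\mathcal C$ does not.

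This condition can be checked from the graph in polynomial time.

### 5.1. Soundness

**Theorem 5.1 (Soundness).** *Let $\mathcal M$ be a hybrid MAID in which every agent has perfect recall within every component, and no variable is tangled in any component. Then every step of Algorithm 3.1 can be carried out on $\mathcal M$ itself, whichever equilibria were chosen before. In particular, $\mathcal M$ has a Nash equilibrium.*

**Proof.** Let $\mathcal N$ be the induced game for a component $\mathcal C$. It has sufficient recall, so $\mathcal N^*$ has an equilibrium $\tau$. Let $K=\bigcap_{D\in\mathcal C}I_D$.

We first remove the coins $\xi_S$ with $S\subseteq K$, which every decision in $\mathcal C$ observes. For a joint value $c$ of these coins, let $\tau^c$ be the resulting profile. For each agent, choose a countable set of strategies that ignore these coins and are dense among such strategies under convergence in measure. By dominated convergence, it suffices to test $\tau^c$ against these deviations. If one of them were profitable for a set of values $c$ of positive measure, the agent could use it on just that set and improve on $\tau$. So $\tau^c$ is an equilibrium for almost every $c$. Fix one such value.

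We remove the other coins by the argument of Kuhn (1953). Let $D_1,\dots,D_k$ be one agent's decisions in $\mathcal C$, in order of recall. Set $\rho_0=1$ and

$$\rho_t=\int\prod_{s\le t}\tau^c_{D_s}(d_s\mid \mathbf{pa}_{D_s},\xi)\,d\xi .$$

By perfect recall, $\rho_t$ is a function of $Fa(D_t)$, and $\sum_{d_t}\rho_t=\rho_{t-1}$. Hence $\bar\tau_{D_t}=\rho_t/\rho_{t-1}$ is a rule that uses no coins; we take it to be uniform when the denominator is zero. The product of the first $t$ of these rules is $\rho_t$.

Only utility nodes $U\in\bigcup_{D\in\mathcal C}\mathcal U_D$ matter for incentives. The expectation of $U$ involves only the rules of its ancestors. For each agent, these form an initial segment of her decisions in $\mathcal C$.

Each remaining coin is indexed by a set that contains a variable outside $K$. Since that variable is not tangled, at most one agent sees the coin at an ancestor of $U$. The integral over the coins therefore factors into one function $\rho_t$ for each agent. So $\bar\tau$ and $\tau^c$ give $U$ the same expectation. The same holds after any one agent's strategy is replaced by a strategy that uses no coins. Thus $\bar\tau$ is an equilibrium of $\mathcal N$, and Theorem 3.1 completes the proof. □

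In Example 2.1, the components are the facing pairs of owners. A tangled variable requires three decisions in a component, so this game has an exact equilibrium despite its overlapping observations.

### 5.2. Completeness

The criterion is not necessary for every graph: a tangled root that has only decisions as children can simply be ignored. We prove a converse for a class of graphs in which observations can matter.

**Definition 5.2.** In a *network graph*, each agent has one decision $D$ and one utility node, and all chance variables are continuous roots. The decision $D$ observes only chance variables, including a private signal $Z_D$ that no other decision observes. The parents of the agent's utility node are $D$, all chance variables, and an arbitrary set $\Gamma(D)$ of other decisions.

Here $D'\to D$ is a relevance edge exactly when $D'\in\Gamma(D)$. So every directed graph without loops is the relevance graph of a network graph.

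**Theorem 5.2 (Completeness).** *If a network graph has a tangled variable, then some hybrid MAID with that graph has no Nash equilibrium.*

**Proof.** Let $A$ and $B$ be decisions in a component $\mathcal C$ that meet and share a tangled variable. We will relay a summary of their behavior around $\mathcal C$, and then feed it back to them in a way that admits no fixed point.

Make all chance variables uniform. Agents outside $\mathcal C$ get zero utility, and the utilities in $\mathcal C$ ignore their actions. Each action in $\mathcal C$ is a tuple of signs $\pm1$. An agent's utility is the sum of her signs, each multiplied by a bounded *coefficient* that does not depend on her own action. Suppose there is an equilibrium. It has the following property:

> $(*)$ Almost surely, each sign agrees with the sign of the conditional expectation of its coefficient given the agent's observations, whenever that expectation is nonzero.

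The coefficients will ignore the variables observed by all of $\mathcal C$. By Fubini's theorem, $(*)$ remains true for almost every fixed value of these variables, so we may assume there are none. The set $T=I_A\cap I_B$ is still nonempty. Write $y\in[0,1]^T$ for its value, and $y_1$ for one of its coordinates. We cut each private signal into as many independent pieces as we need.

*Step 1: the summary.* Give $A$ a sign $i$ and $B$ a sign $j$, and let $\mu_A(y)=E[i\mid y]$. Since $A$ and $B$ meet, one of two cases holds, after exchanging their names if necessary.

**Case (1).** $A\in\Gamma(B)$. Give $j$ the coefficient $i-\theta$, where $\theta$ is a piece of $Z_B$, uniform on $[-1,1]$. By $(*)$, $j=\operatorname{sgn}(\mu_A(y)-\theta)$ almost surely. Put $s^0=(j,-\theta j)$ and $\mu_B=\mu_A$. Choose $D_1\in\mathcal C$ with $B\in\Gamma(D_1)$.

**Case (2).** $A,B\in\Gamma(D_1)$ for a third decision $D_1\in\mathcal C$. Put $s^0=(i,(1-ij)/2)$ and $\mu_B(y)=E[j\mid y]$. Note that $i$ and $j$ are independent given $y$.

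In both cases $s^0\in[-1,1]^2$, and a direct calculation gives

$$r(y):=E[s^0\mid y]=\Big(\mu_A,\ \frac{1-\mu_A\mu_B}{2}\Big)\neq(0,0). \tag{3}$$

Also, $Z_{D_1}$ is independent of $s^0$ and the other chance variables taken together.

*Step 2: the relay.* By strong connectivity, we can choose a walk $D_1\to\dots\to D_q$ in $\mathcal C$ and an index $p\le q$ with three properties: $D_1,\dots,D_p$ include every decision in $\mathcal C$; $D_p\in\Gamma(A)$; and $D_q\in\Gamma(B)$. Let $V_\ell$ be the set of variables other than $Z_{D_1}$ observed by all of $D_1,\dots,D_\ell$. Then $V_p=\emptyset$.

Put $t^0=y$. For $\ell\ge1$, define $t^\ell\in[0,1]^T$ as follows. Its coordinate $X$ is the variable $X$ itself if $X\in V_\ell$, and is a fresh piece of $Z_{D_\ell}$ otherwise. Let $\theta^\ell$ be another fresh piece of $Z_{D_\ell}$, uniform on $[-1,1]$. With $\kappa(a,b)=e^{ab-1}$, set

$$k_\ell=\prod_{X\in T\setminus V_\ell}\kappa(t^{\ell-1}_X,t^\ell_X)\in(0,1].$$

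Give $D_\ell$ a new pair of signs $s^\ell$, with coefficients $k_\ell s^{\ell-1}-(\theta^\ell,\theta^\ell)$.

Let $M^\ell=E[k_\ell s^{\ell-1}\mid Pa(D_\ell)]\in[-1,1]^2$. We claim that $M^\ell$ depends only on $t^\ell$ and $V_\ell$, and that almost surely

$$s^\ell=\operatorname{sgn}(M^\ell-\theta^\ell)\quad\text{in each coordinate.}$$

The second assertion follows from the first and $(*)$, because ties with $\theta^\ell$ then have probability zero. For $\ell=1$, the first follows from the independence noted in Step 1. For $\ell>1$, the pair $(s^{\ell-1},t^{\ell-1})$ is, by induction, a function of $V_{\ell-1}$ and $Z_{D_{\ell-1}}$. Of these variables, $D_\ell$ observes only $V_\ell$. This proves the claim.

Let $r^\ell(t)=E[s^\ell\mid t^\ell=t]$, so that $r^0=r$. Averaging $\operatorname{sgn}(M-\theta)$ over $\theta\in[-1,1]$ gives $M$. Therefore $r^\ell(t)=E[k_\ell s^{\ell-1}\mid t^\ell=t]$. Let $Q$ be the integral operator on $L^2[0,1]$ with kernel $\kappa$. We have shown that $r^\ell$ is obtained from $r^{\ell-1}$ by applying $Q$ in each coordinate in $T\setminus V_\ell$.

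*Step 3: the feedback.* Let $\kappa_n$ be the kernel of $(Q^{\otimes T})^n$, which takes values in $(0,1]$. Give $i$ the coefficient

$$-\kappa_{q-p+1}(t^p,y)\,\big(s^p_1+\sqrt{y_1}\,s^p_2\big).$$

In Case (2), give $j$ the coefficient $-\kappa_1(t^q,y)(s^q_1+\sqrt{y_1}\,s^q_2)$.

Since $V_p=\emptyset$, the pair $(s^p,t^p)$ depends only on $Z_{D_p}$, which $A$ does not observe. The same holds for $(s^q,t^q)$ and $B$. So both coefficients have conditional expectation $-h(y)$, where

$$h=v_1+\sqrt{y_1}\,v_2,\qquad v=Q^{\otimes T}r^q=Lr,\qquad L=\bigotimes_{X\in T}Q^{n_X},$$

for certain integers $n_X\ge1$.

The operator $Q$ is compact and self-adjoint. For $f\neq0$, the density of polynomials in $L^2$ gives

$$\langle f,Qf\rangle=e^{-1}\sum_{n\ge0}\frac1{n!}\Big(\int_0^1 t^nf(t)\,dt\Big)^2>0.$$

So $Q$ has an orthonormal eigenbasis with positive eigenvalues. The same is then true of $L$, and $\langle f,Lf\rangle>0$ for all $f\ne0$. By (3), $v$ is not identically zero. Since $v=Q^{\otimes T}r^q$, it extends to a real-analytic function on $\mathbb R^T$.

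Suppose $h$ vanished on a set of positive measure. Then the analytic function $v_1^2-y_1v_2^2$ would vanish identically. This would force $v=0$ wherever $y_1<0$, and hence everywhere. So $h\neq0$ almost everywhere.

By $(*)$, it follows that $\mu_A=\mu_B=-\operatorname{sgn}h$ almost everywhere. Then (3) gives $r_2=0$, so $v_2=0$ and $h=v_1$. Thus $r_1=-\operatorname{sgn}v_1$ is nonzero, and yet

$$\langle r_1,Lr_1\rangle=-\int|v_1|\le0,$$

which is a contradiction. □

Together, the two theorems show that every hybrid MAID on a network graph has an equilibrium if and only if the graph has no tangled variable. The smallest counterexample is a directed cycle of three agents, two of whom share a signal. The proof allows any additional variables observed by the whole component. Hence a public randomization device cannot replace the local coins in Theorem 4.2.

## 6. Related work

Algorithm 3.1, and the plan of undoing a deviation one component at a time, are due to Koller and Milch (2003). Milch and Koller (2008) introduced sufficient recall. Hammond et al. (2021, 2023) interpret sets of nodes closed under relevance as subgames, an idea that Lemma 3.1 builds on, and obtain subgame perfect equilibria under sufficient recall. Fox et al. (2023) show that forgetful agents can prevent an equilibrium from existing. These results concern finite MAIDs. Benthall and Lujan (2026) decompose continuous decision models with a single agent.

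For Bayesian games with continuous types, Milgrom and Weber (1985) and Balder (1988) prove existence when the joint law of the types is absolutely continuous with respect to the product of its marginals. Greinecker et al. (2026) treat dynamic games under related assumptions on information. Absolute continuity fails when two agents observe the same continuous variable. Jacobovic et al. (2026) prove existence in static games with nested information. They need no densities, so their result and ours are incomparable. Simon (2003) and Hellman (2014) give games with no measurable equilibrium.

Closest to Section 4 is the work of Myerson and Reny (2020). They obtain approximate equilibria in regular projective games, where agents may share continuous observations. They also note that limits can display correlation that no strategy profile produces. Correlation has been used to restore existence by Cotter (1991) and Stinchcombe (2011) in Bayesian games, and by Harris et al. (1995) in games of almost perfect information. For hybrid MAIDs, Theorem 4.1 determines exactly which correlation arises in the limit, and realizes it in an ordinary game with the same relevance graph.

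The representation behind Theorem 4.1 comes from the theory of exchangeable arrays and hypergraph limits cited in Section 4.2. In Theorem 5.2, the idea of combining a nonconvex set of equilibrium outcomes with an irregular perturbation is borrowed from Levy and McLennan (2015), who used it for stochastic games. The random thresholds are in the spirit of Harsanyi (1973).

## 7. Discussion and future work

We have shown that the relevance graph remains a sound guide to decomposition when chance variables are continuous. Correctness requires no assumption on recall. Under sufficient recall, the only obstacle to finishing the algorithm is the correlation that agents can extract from shared observations, and local coins account for it exactly.

Like the theorem they extend, our results treat the solver for a single component as a subroutine. We prove that it has a solution to return, but give no bound on the cost of finding one. It would be useful to know when that solution has a finite description, and how many coins it needs.

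Two other questions remain open. Our completeness theorem covers only network graphs. When actions are observed, they can themselves serve as correlation devices, and an exact criterion for all graphs would have to reflect this. We have also kept the action sets finite. With continuous actions, a fully mixed profile need not give positive probability to the contexts that a deviation can reach, so even Theorem 3.1 would need a new argument.
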